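\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand\E{\mathbb{E}}
\newcommand\Err{\mathrm{Err}}
\newcommand\err{\mathrm{err}}
\newcommand\DE{\mathrm{DE}}
\newcommand\KL{\mathrm{KL}}
\newcommand\nact{n_{\mathrm{active}}}
\newcommand\npas{n_{\mathrm{passive}}}
\newcommand\ind{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{On the Label Complexity of Estimating the Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes error of a binary task can be estimated without a model by labeling the same inputs repeatedly. How many labels does accuracy $\epsilon$ require? Multilevel Monte Carlo uses $O(\epsilon^{-2}\log^2(1/\epsilon))$, while the standard lower bound is $\Omega(\epsilon^{-2})$. We show that neither is tight. If the Bayes error is at most $\beta$ and $L=\log(\beta/\epsilon)$, the optimal number of labels is $\Theta((\beta+\beta^2L)/\epsilon^2)$ when labels are requested adaptively and $\Theta(\beta L\log L/\epsilon^2)$ when they are allocated in advance. At high accuracy, adaptivity therefore saves a factor of the inverse error times $\log L$. We also show that the factor $\log^2(1/\epsilon)$ is necessary for the related problem of estimating the probability that a conditional mean is positive, under any finite amount of smoothness.
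\end{abstract}

\section{Introduction}

The Bayes error is the lowest error rate that any classifier can reach on a task, so it measures how much room a benchmark has left. With one label per input, it cannot be estimated at any distribution-free rate \citep{antos}. The situation changes when several annotators label the same input, as in CIFAR-10H \citep{peterson}. The Bayes error can then be estimated from the votes alone \citep{ishida}.

The cost depends heavily on the method. Averaging the minority share among $m$ votes per input has worst-case bias of order $m^{-1/2}$ \citep{ushio}, which leads to $\epsilon^{-4}$ labels for accuracy $\epsilon$. The Bayes error is also a nested expectation, and multilevel Monte Carlo reduces the cost to $O(\epsilon^{-2}\log^2(1/\epsilon))$ \citep{bujok,giles}. The ordinary Monte Carlo cost $O(\epsilon^{-2})$ is known when few inputs lie near the decision boundary \citep{bujok,gilesgoda}. Without such a condition, we know of no earlier upper bound below the multilevel one and no lower bound above $\epsilon^{-2}$.

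Is the Monte Carlo cost attainable in general, and how much is gained by choosing adaptively which input to label again? We answer both questions in Section~\ref{sec:theory}. For tasks with Bayes error at most $\beta$, and with $L=\log(\beta/\epsilon)$, the optimal numbers of labels are
\[
\nact\asymp\frac{\beta+\beta^2L}{\epsilon^2},
\qquad
\npas\asymp\frac{\beta L\log L}{\epsilon^2}.
\]
With no restriction on the task, the optimal cost is thus $\Theta(\epsilon^{-2}\log(1/\epsilon))$. One logarithm in the multilevel bound can be removed and the other cannot.

Our starting point is an idea of \citet{mussmann}, who study the training of a logistic classifier. They observe that the information in a passive label is proportional to the error rate, because most labels fall on inputs whose class is already clear. A label at the decision boundary carries a constant amount of information, so uncertainty sampling saves a factor of the inverse error. We apply this comparison of information per label to a nonparametric estimation problem, where it has to be made at every distance from the boundary at once.

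The same accounting settles a second question. The probability that a conditional mean exceeds a threshold is the basic quantity in nested risk simulation. Its cost has been reduced from $\epsilon^{-3}$ \citep{gordy} to about $\epsilon^{-5/2}$ \citep{broadie} and then to $\epsilon^{-2}\log^2(1/\epsilon)$ \citep{gileshaji}. We prove that the last rate is optimal, including both logarithms.

\section{Setup}
\label{sec:setup}

\subsection{Repeated Labeling}

An \emph{item} is an input $x$ drawn from the data distribution. Its labels $y\in\{-1,+1\}$ have mean $\mu=\E[y\mid x]$, which we call the \emph{margin} of the item. The decision boundary is $\mu=0$. Let $G$ be the law of $\mu$ on $[-1,1]$. The Bayes error is
\[
\Err=\Err(G)=\E[\err(\mu)],
\qquad \err(\mu)=\frac{1-|\mu|}{2}.
\]

\subsection{Active and Passive Algorithms}

An algorithm has an unlimited supply of items and may be randomized. An \emph{active} algorithm with budget $n$ makes at most $n$ requests. Each request names an item, new or old, and returns a fresh label for it. The choice may depend on all earlier labels. A \emph{passive} algorithm decides how many labels each item will receive before seeing any label. These numbers may differ between items, and their sum is at most $n$. Standard multilevel Monte Carlo is passive in this sense.

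We assume no relation between $x$ and $\mu$, so our algorithms never look at $x$. Appendix~\ref{app:features} shows that the lower bounds also hold for algorithms that do.

\subsection{Data Efficiency}

An algorithm \emph{succeeds} on $G$ if its output is within $\epsilon$ of the target with probability at least $1-\delta$. Let $\nact(\beta,\epsilon,\delta)$ be the smallest budget of an active algorithm that succeeds in estimating $\Err(G)$ for every $G$ with $\Err(G)\le\beta$. Define $\npas(\beta,\epsilon,\delta)$ in the same way. Taking $\beta=1/2$ allows every $G$. Following \citet{mussmann}, we call
\[
\DE=\npas/\nact
\]
the \emph{data efficiency}. Here it compares the best algorithms of the two kinds.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Multilevel Variant of Uncertainty Sampling}

The estimator is built from a sequential test that either guesses the class of an item or abstains. The test at level $j$ has resolution $2^{-j}$. It stops early when the vote is lopsided, and also when the vote stays close to a tie.

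\begin{algorithm}[h]
\caption{Test at level $j\ge2$}
\label{alg:test}
\begin{algorithmic}
\STATE Set $r=2^j$ and $K_j=\lceil 3+16\log j\rceil$
\FOR{$k=1,2,\dots$}
\STATE Request a fresh label $y_k$ and set $S_k=y_1+\dots+y_k$
\STATE If $|S_k|\ge K_jr$, return $s_j=\sgn S_k$
\STATE If $|S_k|\le k/r-r$, return $s_j=0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If an abstention counts as half a mistake, the guess $s_j$ has error rate
\[
\err_j(\mu)=\frac{1-\mu\,\E[s_j\mid\mu]}{2}
\]
on a fresh label. Algorithm~\ref{alg:item} writes $\err_J$ as a telescoping sum and estimates one randomly chosen term.

\begin{algorithm}[h]
\caption{Estimate from one item, with top level $J\ge3$}
\label{alg:item}
\begin{algorithmic}
\STATE Draw $j\in\{2,\dots,J\}$ with probability $p_j$ proportional to $4^{-j}$
\IF{$j=2$}
\STATE Run the test at level $2$, request one more label $y$, and set $\Delta_2=(1-s_2y)/2$
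\ELSE
\STATE Run the tests at levels $j-1$ and $j$ on separate labels
\STATE If $s_{j-1}=s_j$, set $\Delta_j=0$
\STATE Otherwise request $4^j$ more labels, with mean $\bar y$, and set $\Delta_j=(s_{j-1}-s_j)\bar y/2$
\ENDIF
\STATE Return $X=\Delta_j/p_j$
\end{algorithmic}
\end{algorithm}

The final estimate is a median of averages of $X$ over independent items. The passive version draws the level first and then buys the largest number of labels that this level could use.

\subsection{Sketch of Main Result}

The total cost is about $\epsilon^{-2}$ times the second moment of $X$ times the number of labels per item. We need $J\asymp L$ levels to make the bias small.

Consider first the second moment. The tests usually abstain while $2^{-j}\gg|\mu|$, and usually give the right class once $2^{-j}\ll|\mu|$. So the guess changes only a constant number of times on average. A majority vote on a nearly fair item would instead change at a constant fraction of all levels. Abstention therefore saves a logarithm, and the second moment is $O(\Err)$.

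Next consider the labels. After weighting by $p_j$, an uncertain item costs $O(L)$ labels and a clear item costs $O(1)$. Only an $O(\Err)$ fraction of items are uncertain, so the active cost per item is $O(1+\Err\cdot L)$. The passive version pays the worst-case cost on every item, which is $O(L\log L)$.

For the lower bounds, we make a $\beta$ fraction of the items uncertain. Half of these are exactly fair, and the rest are spread evenly over the margins $\pm2^{-j}$. We then move a little mass from $0$ to every scale, so that $\Err$ changes by about $\epsilon$. An algorithm looking for an item at a given scale must spend labels on about $L$ fair items for each one it finds. With $t\asymp\epsilon/\beta$, the information per label turns out to be at most of order
\[
\frac{t^2}{L}\quad\text{(active)},
\qquad\qquad
\frac{\beta t^2}{L\log L}\quad\text{(passive)}.
\]
The factor $\beta$ is the effect identified by \citet{mussmann}. The factor $\log L$ is the cost of separating rare items from fair ones with a sample size fixed in advance.

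\subsection{Notation}

Logarithms are natural unless a base is shown. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Throughout, $L=\log(\beta/\epsilon)$.

Given two laws $G_0,G_1$, let $P_0,P_1$ be the corresponding laws of the infinite label sequence $y_1,y_2,\dots$ of one random item. For a bounded stopping time $\tau$ of this sequence, let $D(\tau)$ be the Kullback--Leibler divergence $\KL(P_0\|P_1)$ restricted to $(y_1,\dots,y_\tau)$.

\subsection{Assumptions}

\begin{assumption}[Independent Labels]
\label{a:indep}
The margins of the items are independent draws from $G$. Given the margins, all labels are independent, and each has the margin of its item as its mean.
\end{assumption}

\begin{assumption}[Range of Parameters]
\label{a:range}
$0<\beta\le1/2$, $0<\epsilon\le\beta/100$, and $0<\delta\le1/8$.
\end{assumption}

Assumption~\ref{a:indep} holds when every label comes from a new random annotator. Assumption~\ref{a:range} asks for an accuracy finer than the known bound $\beta$. We impose no margin or density condition on $G$, except in Theorem~\ref{thm:share}.

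\subsection{Proofs}

We first reduce both kinds of bound to statements about one item, and then carry out the calculations for one item. Proofs not given here are in the appendix.

\subsubsection{Rates in Terms of One Item}

Let $\phi(G)$ be any real quantity to be estimated.

\begin{lemma}
\label{lem:upper}
Suppose that, for every $G$ in a class, a procedure applied to one random item uses at most $W$ labels in expectation and returns $X$ with
\[
|\E X-\phi(G)|\le\epsilon/2,\qquad \E X^2\le V,
\]
where $W\ge1$ and $V\ge\epsilon^2$. Then some active algorithm with budget $n\lesssim VW\epsilon^{-2}\log(1/\delta)$ succeeds on the whole class. If the procedure fixes its number of labels before seeing any, the algorithm is passive.
\end{lemma}

\begin{lemma}
\label{lem:lower}
Let $|\phi(G_0)-\phi(G_1)|>2\epsilon$, and let every finite label string have positive probability under $P_0$ and $P_1$. Suppose that
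\begin{equation}
\label{eq:rate}
D(\tau)\le\kappa\,\E_{P_0}\tau
\end{equation}
for every bounded stopping time $\tau$. Then any active algorithm that succeeds on both laws has budget $n\ge\log(1/\delta)/(3\kappa)$. For passive algorithms, it suffices that \eqref{eq:rate} hold for deterministic $\tau$.
\end{lemma}

The constant $\kappa$ is the information per label. It plays the part that Fisher information plays in a parametric model.

\subsubsection{Calculations for the Estimator}

The next two lemmas are conditional on the item. They hold for independent, identically distributed labels with any law on $[-1,1]$ and mean $\mu$.

\begin{lemma}
\label{lem:test}
Let $\tau_j$ be the number of labels used by the test at level $j$, and let $u_j=2^j|\mu|$.
\begin{enumerate}
\item[(a)] Always $\tau_j\le(K_j+1)4^j$. If $\mu\neq0$, then $\E\tau_j\le 2K_j4^j/u_j$.
\item[(b)] If $u_j\ge2$, then $\Pr[s_j\ne\sgn\mu]\le2\,\err(\mu)\,e^{-u_j/2}$.
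\item[(c)] If $u_j\le1/2$, then $\Pr[s_j\ne0]\le2/j^2$ and $\E\tau_j\le68\cdot4^j$.
\end{enumerate}
\end{lemma}

Part (c) is where sequential stopping matters. False guesses have summable probabilities, yet the expected length has no factor $K_j$.

\begin{lemma}
\label{lem:item}
The output of Algorithm~\ref{alg:item} satisfies
\[
0\le\E X-\err(\mu)\le8\cdot2^{-J}\err(\mu),
\qquad
\E X^2\lesssim\err(\mu).
\]
The expected number of labels is $\lesssim1+J\,\err(\mu)$ for the active version and $\lesssim J\log J$ for the passive version.
\end{lemma}

\subsubsection{Calculations for the Hard Distributions}

Write $[a]$ for the point mass at $a$, and let $\nu_j$ be uniform on $\{-2^{-j},2^{-j}\}$. For an integer $J\ge2$ and $0<t\le2^{-J-1}$, define
\begin{equation}
\label{eq:pair}
\begin{aligned}
G_0&=(1-\beta)[1]+\frac\beta2[0]+\frac{\beta}{2J}\sum_{j=1}^J\nu_j,\\
G_1&=G_0+\frac{\beta t}{2J}\sum_{j=1}^J2^j\bigl(\nu_j-[0]\bigr).
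\end{aligned}
\end{equation}
Since $t2^j\le1/2$, at most half of the mass at $0$ is moved. So $G_1$ is a probability measure and $G_1\ge G_0/2$. Both laws have Bayes error at most $\beta/2$, and
\begin{equation}
\label{eq:gap}
\Err(G_0)-\Err(G_1)=\beta t/4.
\end{equation}

\begin{lemma}
\label{lem:info}
For the pair \eqref{eq:pair}, every bounded stopping time $\tau$ and every integer $m\ge0$ satisfy
\[
D(\tau)\le\frac{800\,t^2}{J}\,\E_{P_0}\tau,
\qquad
D(m)\le\frac{50\,\beta t^2}{J\log J}\,m.
\]
\end{lemma}

The second pair has smooth densities. Its perturbation also grows like $1/|\mu|$ toward the boundary, down to a scale $w$.

\begin{lemma}
\label{lem:smooth}
Let $0<t\le w\le1$ and $H(\mu)=\mu/(\mu^2+w^2)$. Let $G_0$ have density $(1+tH)/2$ on $[-1,1]$, and let $G_1$ be uniform on $[-1,1]$. Then $D(\tau)\le196\,t^2\,\E_{P_0}\tau$ for every bounded stopping time $\tau$.
\end{lemma}

The bound does not depend on $w$, while the mass moved across the boundary grows like $t\log(1/w)$.

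\subsubsection{Results}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{a:indep} and~\ref{a:range},
\[
\nact(\beta,\epsilon,\delta)\asymp\frac{\beta+\beta^2L}{\epsilon^2}\log\frac1\delta,
\qquad
\npas(\beta,\epsilon,\delta)\asymp\frac{\beta L\log L}{\epsilon^2}\log\frac1\delta.
\]
Consequently, $\DE\asymp\min\{1/\beta,\,L\}\cdot\log L$.
\end{theorem}

\begin{proof}
For the upper bounds, take $J=\lceil\log_2(16\beta/\epsilon)\rceil\asymp L$ and average Lemma~\ref{lem:item} over $\mu$. The bias is at most $\epsilon/2$. Lemma~\ref{lem:upper} applies with $V\asymp\beta$, and with $W\asymp1+\beta L$ for the active version or $W\asymp L\log L$ for the passive version.

For the lower bounds, use \eqref{eq:pair} with
\[
t=12\epsilon/\beta,\qquad J=\lfloor\log_2(\beta/(24\epsilon))\rfloor.
\]
Then $t\le2^{-J-1}$. Assumption~\ref{a:range} gives $J\ge2$, $J\asymp L$ and $\log J\asymp\log L$. By \eqref{eq:gap}, the Bayes errors differ by $3\epsilon$. Lemmas~\ref{lem:lower} and~\ref{lem:info} now give the passive bound and the term $\beta^2L$ of the active bound.

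For the remaining term, let $G_0$ and $G_1$ put mass $\beta+6\epsilon$ and $\beta$, respectively, at $0$, and the rest at $1$. Their Bayes errors are at most $\beta$ and differ by $3\epsilon$. By data processing and $\KL\le\chi^2$,
\[
D(\tau)\le\KL(G_0\|G_1)\le\frac{36\epsilon^2}{\beta(1-\beta)}\le\frac{72\epsilon^2}{\beta}.
\]
A stopping time is either identically $0$, in which case $D(\tau)=0$, or always at least $1$. So \eqref{eq:rate} holds with $\kappa=72\epsilon^2/\beta$.
\end{proof}

The algorithm need not be told $\beta$. Two labels of a random item disagree with probability between $\Err$ and $2\Err$, so a short seed round supplies it.

\begin{corollary}
\label{cor:seed}
There is an active algorithm, given only $\epsilon\le1$ and $\delta\le1/8$, with the following guarantee for every $G$. With probability at least $1-\delta$, its output is within $\epsilon$ of $\Err$ and it uses $O((\beta+\beta^2L)\epsilon^{-2}\log(1/\delta))$ labels, where $\beta=\Err+100\epsilon$.
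\end{corollary}

Theorem~\ref{thm:main} also gives the cost of a nested expectation with a kink. Examples are the expected payoff of an option on a conditional mean and the value of information in a choice between two decisions.

\begin{corollary}
\label{cor:nested}
Let the labels take values in $[-1,1]$, with no other restriction on the law of $(x,y)$. For $\epsilon\le1/200$ and $\delta\le1/8$, the optimal budget for estimating $\E[\max\{\E[y\mid x],0\}]$ is of order $\epsilon^{-2}\log(1/\epsilon)\log(1/\delta)$. For passive algorithms it is larger by a factor of order $\log\log(1/\epsilon)$.
\end{corollary}

\begin{proof}
The target equals $(\E\mu+\E|\mu|)/2$. Estimate $\E\mu$ from one label on each of $O(\epsilon^{-2}\log(1/\delta))$ items. Estimate $\E|\mu|$ as in Theorem~\ref{thm:main} with $\beta=1/2$, which is valid because Lemma~\ref{lem:item} allows labels in $[-1,1]$. For the lower bounds, the two laws in \eqref{eq:pair} have the same mean, so their targets also differ by $\beta t/4$.
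\end{proof}

Finally, consider the share $\Pr[\mu>0]$ of items on the positive side of the boundary. In risk simulation this is the probability of a large loss. For an integer $q\ge0$, let $\mathcal G_q$ be the class of laws with a density on $[-1,1]$ that is bounded in absolute value by $1$, together with its first $q$ derivatives.

\begin{theorem}
\label{thm:share}
For every $q$ there is $\epsilon_q>0$ such that the following holds for $\epsilon\le\epsilon_q$ and $\delta\le1/8$. The smallest budget $n$ of an active algorithm that succeeds in estimating $\Pr[\mu>0]$ on all of $\mathcal G_q$ satisfies
\[
\frac{1}{(q+1)^2}\cdot\frac{\log^2(1/\epsilon)}{\epsilon^2}\log\frac1\delta
\;\lesssim\; n\;\lesssim\;
\frac{\log^2(1/\epsilon)}{\epsilon^2}\log\frac1\delta.
\]
\end{theorem}

The lower bound is our contribution. The rate in the upper bound is due to \citet{gileshaji}, and the appendix includes a short proof for our setting.

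\section{Discussion and Related Work}

The comparison of information per label between passive sampling and sampling at the boundary, with a ratio of $1/\Err$, comes from \citet{mussmann}. Their result is asymptotic and concerns two particular training algorithms for a parametric model. Theorem~\ref{thm:main} finds the same factor in a minimax problem with no model, once $L\ge1/\beta$. It also finds a further factor $\log L$, so the gain from adaptivity is unbounded even when $\beta=1/2$. The inequality between disagreement and error, which drives their analysis and our seed round, goes back to \citet{cover}. Relabeling uncertain items is a familiar heuristic in crowdsourcing \citep{sheng}.

The closest upper bounds come from nested simulation. \citet{bujok} study multilevel estimators for conditionally independent Bernoulli variables, which is our model, and \citet{gilesgoda} study the value of information. We take the telescoping sum from this literature and the randomly chosen level from \citet{rhee}. Adaptive inner sample sizes were used by \citet{broadie} and \citet{gileshaji}, under a density condition at the boundary. Our test has converging straight boundaries as in \citet{anderson}, and its threshold grows at the iterated logarithm scale familiar from \citet{farrell}. The new step is to telescope a guess that can abstain, so that each item contributes variance at only a few levels.

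The closest lower bound is that of \citet{lee}. They estimate the fraction of positive coins when all biases are a known distance from $1/2$. They also reduce a fully adaptive algorithm to a stopping rule for one coin, and Lemma~\ref{lem:lower} is a version of that reduction. Their problem has a single scale, and no logarithm of the accuracy appears. Lemmas~\ref{lem:info} and~\ref{lem:smooth} control all scales together. The passive factor $\log L$ resembles the price of adaptation in \citet{brown}. For equal sample sizes on all items, related results include the estimation of an $\ell_1$ norm \citep{cai} and of the whole law $G$ \citep{vinayak}.

In practice, the results suggest that a relabeling study aimed at the Bayes error should give few labels to most items and many labels to a small random subset of the contested ones. We have not optimized the constants or tested the estimator on data. The lower bounds are worst-case statements, and a model linking $x$ to $\mu$ can avoid them. The label complexity for many classes remains open.

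\appendix
\section{Appendix}

\subsection{Standard Inequalities}

Let $S_k$ be the sum of $k$ independent variables in $[-1,1]$ with mean $\mu$. The maximal form of the inequality of \citet{hoeffding} states that, for $a\ge0$,
\begin{equation}
\label{eq:hoeff}
\Pr\Bigl[\max_{k\le m}\,(S_k-k\mu)\ge a\Bigr]\le e^{-a^2/(2m)}.
\end{equation}
The same bound holds for the lower tail.

The Bretagnolle--Huber inequality \citep[Lemma 2.6]{tsybakov} states that, for probability measures $P,P'$ and any event $A$,
\begin{equation}
\label{eq:bh}
P(A)+P'(A^c)\ge\tfrac12e^{-\KL(P\|P')}.
\end{equation}

\subsection{Rates}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
A batch applies the procedure to $N=\lceil64V/\epsilon^2\rceil$ new items and returns the average. If it would need more than $16NW$ labels, it stops and returns $0$.

By Markov's inequality, the limit on labels is exceeded with probability at most $1/16$. By Chebyshev's inequality, the average that would be obtained without the limit differs from $\E X$ by more than $\epsilon/2$ with probability at most $1/16$. So a batch is within $\epsilon$ of $\phi(G)$ with probability at least $7/8$.

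Return the median of $B$ independent batches, where $B$ is the least odd integer above $4\log(1/\delta)$. By Hoeffding's inequality, it fails with probability at most $e^{-2B(3/8)^2}\le\delta$. The budget is at most $16NWB$. If the procedure fixes its number of labels in advance, the limits can be checked before any label is requested, and the algorithm is passive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The items are exchangeable, so we may assume that only items $1,\dots,n$ are used. Give each item an infinite tape of labels. Under $G_b$ the tapes are independent with law $P_b$. Let $U$ be the internal randomness of the algorithm, $N_i$ the number of labels it reads from tape $i$, and $Y_i$ the string that it reads.

Given $U$, a possible transcript has probability $\prod_iP_b(Y_i)$ under $G_b$. Here $P_b(Y_i)$ is the probability that a tape begins with $Y_i$. The divergence between the two joint laws of $U$ and the transcript is therefore
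\[
\sum_{i=1}^n\E_{G_0}\log\frac{P_0(Y_i)}{P_1(Y_i)}.
\]

Fix $i$, and condition on $U$ and all other tapes. Tape $i$ still has law $P_0$. Whether its $(k+1)$st label is ever requested depends only on its first $k$ labels. So $N_i$ is a stopping time bounded by $n$, and it is deterministic if the algorithm is passive. By \eqref{eq:rate}, the $i$th term is at most $\kappa\,\E_{G_0}N_i$. The sum is at most $\kappa n$.

Apply \eqref{eq:bh} to the event that the output is farther than $\epsilon$ from $\phi(G_0)$. This gives $2\delta\ge\frac12e^{-\kappa n}$. Since $\delta\le1/8$, we get $\kappa n\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$.
\end{proof}

\subsection{The Test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $r=2^j\ge4$, $K=K_j$ and $\tau=\tau_j$.

(a) At $k=(K+1)r^2$ we have $k/r-r=Kr$, so one of the stopping conditions holds. Also $|S_\tau|\le Kr+1\le2Kr$. Wald's identity gives $|\mu|\,\E\tau=|\E S_\tau|\le2Kr$.

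(b) By symmetry, let $\mu>0$. If $\mu=1$, then $S_k=k$ and the test returns $1$. Otherwise put $\theta=\artanh\mu\ge\mu$. By convexity, $e^{-\theta y}\le\cosh\theta-y\sinh\theta$ on $[-1,1]$, so $\E e^{-\theta y}\le1/\cosh\theta$. Since $\tanh$ is concave on $[0,\theta]$,
\[
\log\cosh\theta=\int_0^\theta\tanh z\,dz\ge\frac{\theta\mu}{2}\ge\frac\theta r.
\]
Hence $\exp(-\theta(S_k-k/r))$ is a nonnegative supermartingale that starts at $1$.

If the test returns $0$ or $-1$, then $S_k-k/r\le-r$ for some $k$. By the maximal inequality for supermartingales, this has probability at most $e^{-\theta r}$. As $r\ge4$,
\[
e^{-\theta r}\le e^{-2\theta}e^{-\theta r/2}
\le\frac{1-\mu}{1+\mu}\,e^{-u_j/2}\le2\,\err(\mu)\,e^{-u_j/2}.
\]

(c) Now $|\mu|\le1/(2r)$. If $s_j\ne0$, then for some $k\le(K+1)r^2$,
\[
|S_k-k\mu|\ge Kr-\frac{(K+1)r}{2}=\frac{(K-1)r}{2}.
\]
By \eqref{eq:hoeff}, the probability of this is at most
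\[
2\exp\Bigl(-\frac{(K-1)^2}{8(K+1)}\Bigr)\le2e^{-(K-3)/8}\le\frac2{j^2}.
\]
If $k\ge4r^2$ and $\tau>k$, then $|S_k-k\mu|>k/(2r)-r\ge k/(4r)$. This has probability at most $2e^{-k/(32r^2)}$. Summing $\Pr[\tau>k]$ over $k\ge0$ gives $\E\tau\le4r^2+64r^2$.
\end{proof}

\subsection{Bias, Variance and Cost for One Item}

\begin{proof}[Proof of Lemma~\ref{lem:item}]
We use two facts throughout. First, $12\cdot4^{-j}\le p_j\le16\cdot4^{-j}$. Second, $\err(\mu)\ge1/4$ whenever $|\mu|\le1/2$.

\emph{Bias.} The extra labels are independent of the tests. So $\E\Delta_2=\err_2(\mu)$ and $\E\Delta_j=\err_j(\mu)-\err_{j-1}(\mu)$ for $j\ge3$. Thus $\E X=\err_J(\mu)$. For every $j\ge2$,
\begin{equation}
\label{eq:bias}
0\le\err_j(\mu)-\err(\mu)\le|\mu|\Pr[s_j\ne\sgn\mu]\le8\cdot2^{-j}\err(\mu).
\end{equation}
When $u_j\ge2$, the last step follows from Lemma~\ref{lem:test}(b) and $u_je^{-u_j/2}\le1$. When $u_j<2$, it follows from $|\mu|<2\cdot2^{-j}\le1/2$.

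\emph{Second moment.} As $\Delta_2\in[0,1]$, \eqref{eq:bias} gives $\E\Delta_2^2\le\err_2(\mu)\le3\,\err(\mu)$. For $j\ge3$, let $\pi_j=\Pr[s_{j-1}\ne s_j]$. Then $\E\Delta_j^2\le\pi_j(\mu^2+4^{-j})$. Since $\E X^2=\sum_j\E\Delta_j^2/p_j$, it suffices to show that
\begin{equation}
\label{eq:changes}
\sum_{j=3}^J\pi_j(1+u_j^2)\lesssim\err(\mu).
\end{equation}
The numbers $u_j$ double with $j$. We split the sum into three ranges.
\begin{itemize}
\item If $u_j\ge4$, Lemma~\ref{lem:test}(b) applies to both tests and gives $\pi_j\le4\,\err(\mu)e^{-u_j/4}$. These terms sum to $O(\err(\mu))$.
\item If $u_j\le1/2$, Lemma~\ref{lem:test}(c) applies to both tests and gives $\pi_j\le4/(j-1)^2$. These terms sum to $O(1)$.
\item At most three indices have $1/2<u_j<4$, and each contributes at most $17$.
\end{itemize}
Because $j\ge3$, the last two ranges are empty unless $|\mu|<1/2$. This proves \eqref{eq:changes}.

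\emph{Active cost.} The expected number of labels is at most a constant times
\[
1+\sum_{j=3}^J\pi_j+\sum_{j=2}^J4^{-j}\,\E\tau_j.
\]
The first sum is $O(1)$ by \eqref{eq:changes}. If $|\mu|\ge1/2$, Lemma~\ref{lem:test}(a) bounds the second sum by $\sum_j4K_j2^{-j}=O(1)$.

If $|\mu|<1/2$, each level with $u_j\le1/2$ contributes at most $68$ to the second sum. The other levels contribute at most $2K_J\sum_{u_j>1/2}1/u_j\le8K_J$ together. The total is $O(J)$, which is $O(J\,\err(\mu))$.

\emph{Passive cost.} By Lemma~\ref{lem:test}(a), level $j$ never needs more than $2(K_j+1)4^j$ labels. Buying this many costs at most $32\sum_{j=2}^J(K_j+1)\lesssim J\log J$ in expectation.
\end{proof}

\subsection{Information Calculation for the Bayes Error}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $Q$ be the law of independent fair signs, and let $S_k=y_1+\dots+y_k$. Put $\theta_j=\artanh(2^{-j})\le\frac43\,2^{-j}$. When the margin is drawn from $\nu_j$, the first $k$ labels have density
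\[
\Lambda_j(k)=\int\prod_{i=1}^k(1+\mu y_i)\,d\nu_j(\mu)=(1-4^{-j})^{k/2}\cosh(\theta_jS_k)
\]
with respect to $Q$. Let $M_b(k)$ be the corresponding density for $G_b$. All of these are positive $Q$-martingales with mean $1$. By \eqref{eq:pair}, we have $M_1\ge M_0/2$ and
\[
M_0\ge\frac{\beta}{2J}\Bigl(J+\sum_j\Lambda_j\Bigr),
\qquad
M_1-M_0=\frac{\beta t}{2J}\sum_j2^j(\Lambda_j-1).
\]
Bounding the divergence by the $\chi^2$ divergence gives
\begin{equation}
\label{eq:DF}
D(\tau)\le\E_Q\frac{(M_0(\tau)-M_1(\tau))^2}{M_1(\tau)}\le\frac{\beta t^2}{J}\,\E_QF(\tau),
\end{equation}
where
\[
F=\frac{\bigl(\sum_j2^j(\Lambda_j-1)\bigr)^2}{J+\sum_j\Lambda_j}.
\]

\emph{Stopping times.} Let $\rho_k=\max\{\sqrt k,\ \max_{i\le k}|S_i|\}$. We have $\cosh z\le1+z^2$ for $|z|\le2$, and $(1-4^{-j})^{k/2}\ge1-k4^{-j}$. Hence
\begin{equation}
\label{eq:fine}
|\Lambda_j(k)-1|\le2\cdot4^{-j}\rho_k^2\qquad\text{whenever }\rho_k\le2^j.
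\end{equation}

Evaluate everything at time $\tau$. Write $\rho=\rho_\tau$ and $A=\{j\in\{1,\dots,J\}:2^j\le\rho\}$. By \eqref{eq:fine}, $\sum_{j\notin A}2^j|\Lambda_j-1|\le4\rho$. Also $\sum_{j\in A}2^j\le2\rho$. Therefore
\[
\Bigl|\sum_j2^j(\Lambda_j-1)\Bigr|\le6\rho+\sum_{j\in A}2^j\Lambda_j.
\]
By Cauchy--Schwarz, $(\sum_{A}2^j\Lambda_j)^2\le(\sum_A4^j\Lambda_j)(\sum_A\Lambda_j)$. It follows that
\begin{equation}
\label{eq:Fbound}
F(\tau)\le72\rho^2+2\sum_{j\in A}4^j\Lambda_j(\tau).
\end{equation}

Let $T_j$ be the first $k$ with $\rho_k\ge2^j$, so that $j\in A$ exactly when $T_j\le\tau$. The walk takes unit steps and $T_j\le4^j$, so $\rho_{T_j}=2^j$. Then \eqref{eq:fine} gives $\Lambda_j(T_j)\le3$. By optional stopping,
\[
\E_Q[\Lambda_j(\tau)\ind\{T_j\le\tau\}]
=\E_Q[\Lambda_j(T_j)\ind\{T_j\le\tau\}]\le3\,Q(j\in A).
\]
Since $\sum_{j\in A}4^j\le\frac43\rho^2$, taking expectations in \eqref{eq:Fbound} yields $\E_QF(\tau)\le80\,\E_Q\rho^2$. By Doob's $L^2$ inequality and Wald's second identity,
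\[
\E_Q\rho^2\le\E_Q\tau+4\,\E_QS_\tau^2=5\,\E_Q\tau.
\]
Thus \eqref{eq:DF} gives $D(\tau)\le400\beta t^2\,\E_Q\tau/J$. Under $G_0$ the item is fair with probability $\beta/2$, so $\beta\,\E_Q\tau\le2\,\E_{P_0}\tau$. This proves the first bound.

\emph{Fixed sample size.} Let $m\ge1$, $z_j=m4^{-j}$, and
\[
a_j^2=\E_Q\frac{(\Lambda_j(m)-1)^2}{J+\Lambda_j(m)}.
\]
Pointwise, $\sqrt F\le\sum_j2^j|\Lambda_j-1|/\sqrt{J+\Lambda_j}$. Minkowski's inequality then gives
\[
\sqrt{\E_QF(m)}\le\sum_j2^ja_j=\sqrt m\,\sum_j\frac{a_j}{\sqrt{z_j}}.
\]
We bound $a_j$ in two ways. First, $a_j^2\le\E_Q[1+\Lambda_j]=2$. Second,
\[
\E_Q\Lambda_j(m)^2=\tfrac12\bigl[(1+4^{-j})^m+(1-4^{-j})^m\bigr]\le\cosh z_j,
\]
so $a_j^2\le(\cosh z_j-1)/J\le z_j^2e^{z_j}/J$.

Let $z=\frac12\log J$. Use the first bound when $z_j>z$ and the second when $z_j\le z$. The numbers $\sqrt{z_j}$ form a geometric sequence with ratio $1/2$, so
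\[
\sum_j\frac{a_j}{\sqrt{z_j}}\le\frac{2\sqrt2}{\sqrt z}+2\sqrt z\,e^{-z/2}\le\frac5{\sqrt z}.
\]
The last step uses $ze^{-z/2}\le1$. Hence $\E_QF(m)\le50m/\log J$, and \eqref{eq:DF} gives the second bound.
\end{proof}

\subsection{Information Calculation for Smooth Densities}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $H$ is odd, $0\le\mu H(\mu)\le1$, and $|tH|\le t/(2w)\le1/2$. In particular, $G_0$ is a probability measure.

Fix a string of $k$ labels with sum $S$. In this proof, probabilities and moments refer to the posterior of $\mu$ given this string under the uniform law $G_1$. This is a rescaled Beta distribution, with density proportional to $(1-\mu^2)^{k/2}e^{S\artanh\mu}$. Its mean and variance are
\[
m=\frac{S}{k+2},\qquad v=\frac{1-m^2}{k+3}.
\]
We claim that
\begin{equation}
\label{eq:cov}
|\Cov(H,\mu)|\le7\sqrt{1-m^2}.
\end{equation}

By symmetry, let $S\ge0$. If $S=0$, the covariance is $\E[\mu H]\in[0,1]$. So let $S\ge1$. Since $\tanh$ is subadditive on $[0,\infty)$,
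\[
0\le\E\bigl[\sgn\mu\bigm||\mu|\bigr]=\tanh(S\artanh|\mu|)\le S|\mu|.
\]
Hence $0\le\E[H\ind_A]\le S\Pr[A]$ for every symmetric set $A$. Take $A=\{|\mu|<m/2\}$. Outside $A$ we have $|H|\le2/m$. Chebyshev's inequality gives $\Pr[A]\le4v/m^2$, and so
\[
0\le m\,\E[H\ind_A]\le m^2(k+2)\Pr[A]\le4(1-m^2).
\]
It follows that $0\le m\,\E H\le6$. Therefore $\Cov(H,\mu)=\E[\mu H]-m\,\E H$ lies in $[-6,1]$. This proves \eqref{eq:cov} when $m\le1/2$.

Now let $m>1/2$, and note that $v\le(1-m^2)/4$. By Cauchy--Schwarz,
\[
|\Cov(H\ind_{A^c},\mu)|\le4\sqrt v\le2\sqrt{1-m^2}.
\]
The remaining part is $\Cov(H\ind_A,\mu)=\E[\mu H\ind_A]-m\,\E[H\ind_A]$. Both terms lie in $[0,4(1-m^2)]$, the first because $\Pr[A]\le16v$. Adding the two parts proves \eqref{eq:cov}.

Given the string, the next label has mean $m$ under $P_1$. Under $P_0$ it has mean $m'=\E[\mu(1+tH)]/\E[1+tH]$. By \eqref{eq:cov},
\[
|m'-m|=\frac{t\,|\Cov(H,\mu)|}{1+t\,\E H}\le14\,t\sqrt{1-m^2}.
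\]
The divergence between these two laws of the next label is at most their $\chi^2$ divergence, which is $(m'-m)^2/(1-m^2)\le196t^2$. This holds for every string, so the chain rule gives $D(\tau)\le196t^2\,\E_{P_0}\tau$.
\end{proof}

\subsection{The Positive Share}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
\emph{Lower bound.} Use the pair of Lemma~\ref{lem:smooth} with
\[
w=\epsilon^{1/(2q+2)},\qquad t=\frac{6\epsilon}{\log(1/w)}=\frac{12(q+1)\epsilon}{\log(1/\epsilon)}.
\]
The function $H$ is the real part of $1/(\mu+\mathrm iw)$, so its $l$th derivative is at most $l!/w^{l+1}$ in absolute value. For small enough $\epsilon$, we have $t\,q!/w^{q+1}=t\,q!/\sqrt\epsilon\le1$. Then $t\le w$ and both laws belong to $\mathcal G_q$. Their positive shares differ by
\[
\frac t2\int_0^1H(\mu)\,d\mu=\frac t4\log(1+w^{-2})\ge3\epsilon.
\]
Lemma~\ref{lem:lower} with $\kappa=196t^2$ gives the bound.

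\emph{Upper bound.} We use only that the density is at most $1$. Define a guess $g_j$ of $\ind\{\mu>0\}$ as follows. At stage $l=0,\dots,j$, request $4^l$ fresh labels, with mean $\bar y_l$. Stop if $|\bar y_l|\ge h_l$, where $h_l=2^{1-l}\sqrt{j-l}$, and return $g_j=\ind\{\bar y_l>0\}$. Stage $j$ always stops.

Given $\mu\ne0$, a wrong answer at stage $l$ requires a one-sided deviation of at least $|\mu|+h_l$. By \eqref{eq:hoeff}, this has probability at most $\exp(-4^l\mu^2/2-2(j-l))$. Integrating over $\mu$ and summing over $l$,
\[
\Pr[g_j\ne\ind\{\mu>0\}]\lesssim\sum_{l\le j}2^{-l}e^{-2(j-l)}\lesssim2^{-j}.
\]
Continuing past stage $l<j$ requires $|\bar y_l-\mu|\ge|\mu|-h_l$. By \eqref{eq:hoeff} and integration over $\mu$, this has probability $\lesssim h_l+2^{-l}\lesssim h_l$. So the expected number of labels for $g_j$ is $\lesssim1+\sum_{l<j}2^l\sqrt{j-l}\lesssim2^j$.

Put $g_{-1}=0$. For one item, draw $j\in\{0,\dots,J\}$ with probability $p_j$ proportional to $2^{-j}$, and return $X=(g_j-g_{j-1})/p_j$. Its bias is $O(2^{-J})$. Its second moment and its expected number of labels are both $O(J)$. Take $J\asymp\log(1/\epsilon)$ large enough for the bias to be at most $\epsilon/2$, and apply Lemma~\ref{lem:upper}.
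\end{proof}

The lower bound does not rely on items whose labels are nearly deterministic. Flipping each label independently with probability $1/4$ replaces $\mu$ by $\mu/2$, preserves the target, and cannot help an algorithm. The bound therefore also holds for smooth densities on $[-1/2,1/2]$, where every conditional variance is at least $3/4$.

\subsection{Seed Round}

\begin{proof}[Proof of Corollary~\ref{cor:seed}]
Two labels of a random item disagree with probability
\[
d=\E[(1-\mu^2)/2]=\E[(1+|\mu|)\,\err(\mu)]\in[\Err,2\Err].
\]
Label $\lceil2\epsilon^{-1}\log(4/\delta)\rceil$ items twice each, and let $\hat d$ be the fraction with a disagreement. By Bernstein's inequality, $|\hat d-d|\le d/2+\epsilon$ with probability at least $1-\delta/2$.

On this event, $\hat\beta=2\hat d+100\epsilon$ satisfies $\Err\le\hat\beta\le6\Err+102\epsilon$. Run the active algorithm of Theorem~\ref{thm:main} on new items with parameters $(\hat\beta,\epsilon,\delta/2)$. The proof of its upper bound does not use $\hat\beta\le1/2$. The cost of the seed round is absorbed because $\hat\beta\ge\epsilon$.
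\end{proof}

\subsection{Algorithms That See the Inputs}
\label{app:features}

Let $x$ be uniform on $[0,1]$, and suppose that an algorithm sees the inputs of a pool of any fixed size $N$. Suppose that it succeeds for every measurable function $\mu(\cdot)$ under which $\mu(x)$ has law $G$. In the model of Section~\ref{sec:setup}, run it with independent uniform numbers attached to the items in place of their inputs. We show that this simulation succeeds on $G$. It has the same budget, and it is passive if the original algorithm allocates labels using only the inputs. All of our lower bounds therefore carry over.

Fix an integer $B$. Let $U_0,\dots,U_{B-1}$ be independent and uniform on $[0,1]$, let $G^{-1}$ be the quantile function of $G$, and set
\[
\mu(x)=G^{-1}\bigl((Bx+U_{\lfloor Bx\rfloor})\bmod1\bigr).
\]
For every value of the $U_i$, the margin $\mu(x)$ has law $G$. So the algorithm fails with probability at most $\delta$, also on average over the $U_i$.

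With probability at least $1-N^2/B$, the pool inputs have distinct values of $\lfloor Bx\rfloor$. Given such inputs, the margins are independent draws from $G$, exactly as in the simulation. Hence the simulation fails with probability at most $\delta+N^2/B$. It does not depend on $B$, so letting $B\to\infty$ completes the argument.

\end{document}
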